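\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Recovering the Hidden States of a Switching Gaussian Process:\\ Two States versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompted by the functional regression model of Yu, Wang and Shi, in which a continuous-time hidden Markov chain switches among $M$ squared exponential Gaussian processes, this paper asks how accurately any method can recover the states from $n$ noisy observations on a fixed interval. The answer changes character between two and three states. With errors counted up to label swapping, the Bayes risk for $M=2$ is asymptotic to an explicit multiple of $n^{-2/3}$, whether or not the curves are known. For every $M\ge3$ it decays more slowly than any power of $n$: it equals $\exp\{-(c+o(1))(\log n)^{2/3}(\log\log n)^{1/3}\}$, where $c=(81/32)^{1/3}$ for all parameter values. If the states must also be named, the risk for $M\ge3$ is larger still. Under a condition on the kernels, its exponent has order $(\log n)^{2/3}$, $(\log n)^{1/2}$ or $(\log n)^{1/3}$, according to how the covariance structures differ.
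\end{abstract}

\noindent\textbf{Keywords:} Analytic continuation, Bayes risk, Continuous-time hidden Markov model, Fixed-domain asymptotics, Gaussian process prior

\section{Introduction}

Densely recorded signals often alternate between regimes that differ in covariance and not in mean. Yu, Wang and Shi (2025) model gait data of this kind by drawing one Gaussian process (GP) curve for each of $M$ states and letting a continuous-time Markov chain decide which curve is observed; see de Souza and Heckman (2014) for an earlier switching regression model. Two features separate their construction from an ordinary hidden Markov model (HMM). A curve persists while it is hidden, so a return to a state resumes the same curve. The curves are also analytic, so a short fragment carries information about the whole curve.

The purpose of the model is to recover the states. Yu, Wang and Shi report the accuracy of their sampler when two states are fitted, and they single out three-state paths as a harder problem for future work. Their theory concerns identifiability and consistency, and gives no bound on the fraction of wrongly assigned states. We ask how small that fraction can be, and whether a third state makes an essential difference.

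For HMMs with fixed emission laws, such questions are well studied. Khasminskii and Zeitouni (1996) obtain the filtering error under slow switching, and Gassiat, Kaddouri and Naulet (2023) compare the Bayes risks of clustering and classification. The closest result is that of Kaddouri and Ndaoud (2026), for two Gaussian states with constant means and a growing number of switches. When the gap between the means is small, but large enough for recovery, their offline risk has the order of the switching probability divided by the squared gap. This agrees with the localization rate for a change point (Verzelen et al., 2023), and would suggest a risk of order $1/n$ here. However, the gap between two GP curves vanishes where they cross. A switch at a crossing is a kink, for which cube-root localization is known from threshold regression (Hidalgo, Lee and Seo, 2019).

For a single squared exponential GP, Qaqish, Banerjee and Li (2026) show that the variance and lengthscale can be learned only at logarithmic rates. They extract a growing number of Taylor coefficients from the data, and we use the same device; see also Xu and Stein (2017). Extrapolation of analytic functions is studied by Demanet and Townsend (2019) and, for this kernel, by Karvonen and Oates (2026). None of these works has hidden states. To our knowledge, the risk of state recovery has not been determined for a switching GP model on a fixed domain.

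The paper has three contributions. (1) For two states, we find the Bayes clustering risk with its leading constant. (2) For three or more states, we prove that no polynomial rate is possible, find the exact exponent, and approach it with a scheme that does not use the parameters. (3) We show that naming three or more states is harder than grouping them by an unbounded factor, and we determine how its difficulty depends on the covariance structures.

Section~\ref{sec:model} sets out the model and the risks, and Section~\ref{sec:scheme} describes the scheme. The theorems appear in Section~\ref{sec:theory}, followed by a discussion in Section~\ref{sec:disc}. The appendices contain the proofs.

\section{Functional Regression with Hidden States}\label{sec:model}

\subsection{The Model}

We take the zero-mean model of Yu, Wang and Shi (2025) on an equally spaced design:
\[
y_i=f_{z(t_i)}(t_i)+\epsilon_i,\qquad t_i=i/n,\qquad \epsilon_i\overset{\text{i.i.d.}}{\sim}\N(0,\sigma^2),\qquad i=1,\dots,n .
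\]
The process $z$ is a right-continuous Markov chain on $\{1,\dots,M\}$ with $z(0)=1$ and rates $q_{mh}>0$ for $m\ne h$. Its jumps are called \emph{switches}, and $N$ is their number in $[0,1]$. A \emph{visit} is a maximal subinterval of $[0,1]$ on which $z$ is constant.

The curves are the convolution processes $f_m=\xi_m+\eta_m$, where
\[
\xi_m(t)=\int\upsilon_{m0}e^{-A_{m0}(t-u)^2/2}\,\varepsilon_0(du),\qquad
\eta_m(t)=\int\upsilon_{m1}e^{-A_{m1}(t-u)^2/2}\,\varepsilon_m(du),
\]
and $\varepsilon_0,\dots,\varepsilon_M$ are independent white noises on $\mathbb R$. We call $\xi_m$ the shared part and $\eta_m$ the individual part. For $j=0$ and $j=1$ respectively, their covariance functions are
\[
a_{mj}e^{-\omega_{mj}(s-t)^2/2},\qquad a_{mj}=\sqrt\pi\,\upsilon_{mj}^2A_{mj}^{-1/2},\qquad \omega_{mj}=A_{mj}/2 .
\]
The chain, the curves and the errors are independent. The parameters $\sigma,\upsilon_{mj},A_{mj}$ are positive, and all parameters stay fixed as $n\to\infty$.

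\subsection{Risks of State Recovery}

Let $\Delta(\hat z,z)$ be the fraction of design points at which $\hat z$ and $z$ differ. The Bayes risks of \emph{clustering} and of \emph{classification} are
\[
R_n=\inf_{\hat z}\E\min_{\pi}\Delta(\pi\circ\hat z,z),\qquad R_n^*=\inf_{\hat z}\E\,\Delta(\hat z,z).
\]
Here $\pi$ runs over permutations of the labels, and the expectations are over the chain, the curves and the errors. The infima run over all estimators, which may use the true parameters. Lower bounds on these risks therefore apply to every sampler, however long it is run. Clearly $R_n\le R_n^*$.

\section{A Matching Scheme for Recurring States}\label{sec:scheme}

The scheme tests whether two visits lie on one analytic curve. Fix $\delta\in(0,1/2)$ and put
\[
L=\log n,\qquad K_0=\lceil L^{1/4}\rceil,\qquad K=\lfloor L^{3/4}\rfloor,\qquad \ell_k=n^{-(1-\delta)/(2k)} .
\]
The \emph{$k$-jet} of a function $g$ at $t$ is $J_kg(t)=(g(t),g'(t),\dots,g^{(k-1)}(t))$.

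\subsection{Locating the Switches}

Divide $[0,1]$ into $\lceil n^{1/4}\rceil$ equal cells. A \emph{core} is a maximal run of cells containing no switch. To find the cores, split the observations into consecutive batches of size $\lfloor\sqrt n\rfloor$, discarding any remainder. Flag the boundary between adjacent batches if their means differ by more than $n^{-1/8}$, and take the maximal runs of cells containing no flag.

A core $V$ is \emph{usable} if its length satisfies $|V|\ge\ell_{K_0}$. Its \emph{order} is then the largest $k\le K$ with $\ell_k\le|V|$.

\subsection{Estimating the Jets}

Given a window $[s,s+\ell_k]$, put $q=\lfloor n\ell_k/(2k)\rfloor$. Split its first $2kq$ design points into $q$ arithmetic progressions of $2k$ points with step $q/n$. Interpolate the data on each progression by a polynomial of degree less than $2k$, and let $\hat J_k(s)$ be the $k$-jet at $s$ of the average of these polynomials. For a usable core, we take $s$ to be its left endpoint and $k$ its order.

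\subsection{Matching the Cores}

Consider two usable cores with left endpoints $s,s'$ and orders $k\le k'$. Given a $k$-jet at $s$ and a $k'$-jet at $s'$, with Taylor polynomials $P$ and $\bar P$, define
\begin{equation}\label{eq:r}
r_j=(s-s')^{k'}\,\frac{d^j}{dx^j}\,\frac{P(x)-\bar P(x)}{(x-s')^{k'}}\bigg|_{x=s},\qquad
\theta_j=(\log k')^{k'}\sqrt{\frac{j!}{k'!}},\qquad 0\le j<k .
\end{equation}
Let $\hat r_j$ be the value obtained from the estimated jets. The cores \emph{match} if $|\hat r_j|\le\theta_j$ for all $j<k$.

Process the usable cores from longest to shortest. Each receives the label of an earlier core that it matches, or a new label if there is none. If no new label remains, or a point lies outside the usable cores, any label is used.

\section{Theoretical Results}\label{sec:theory}

We treat clustering first, with two states and then with more, and turn to classification last.

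\subsection{Clustering Risk with Two States}

Let $B_+$ and $B_-$ be independent standard Brownian motions. Define
\[
\Phi(\alpha,b)=\E\min_{\pm}\int_0^\infty e^{B_\pm(s_\pm(v))-s_\pm(v)/2}\,dv,\qquad s_\pm(v)=\int_0^v(\alpha\pm bx)^2dx,
\]
and the numerical constant $\kappa=\int_{\mathbb R}\Phi(\alpha,1)\,d\alpha$.

\begin{theorem}\label{thm:two}
Let $M=2$, $D=f_2-f_1$, $v_0=\Var D(0)$ and $v_1=\Var D'(0)$. Then $0<\kappa<\infty$ and, for all parameter values,
\[
R_n\sim\frac{\kappa\,\Gamma(1/3)}{\pi}\;\frac{\E N}{v_0^{1/2}v_1^{1/6}}\left(\frac{\sigma^2}{2n}\right)^{2/3}.
\]
The same formula holds if $f_1$ and $f_2$ are revealed to the estimator.
\end{theorem}

Appendix~\ref{app:two} contains the proof.

\begin{remark}
The leading term comes from switches within distance of order $n^{-1/3}$ of a crossing of the curves. Such a switch has probability of order $n^{-1/3}$ and spoils a fraction of order $n^{-1/3}$ of the labels.
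\end{remark}

\subsection{Clustering Risk with Three or More States}

\begin{theorem}\label{thm:three}
Let $M\ge3$. For all parameter values,
\[
-\log R_n\sim\Psi_n:=\left(\frac{81}{32}\right)^{1/3}(\log n)^{2/3}(\log\log n)^{1/3}.
\]
The scheme of Section~\ref{sec:scheme} has clustering risk at most $\exp\{-(1-\delta-o(1))\Psi_n\}$.
\end{theorem}

Appendix~\ref{app:three} contains the proof.

\begin{remark}
With two states, a switch determines the next state. With three, one must decide whether two short visits belong to the same state. A visit of length $\ell=n^{-1/(2k)}$ reveals about $k$ derivatives. Two such visits have probability of order $\ell^2$, and a wrong decision costs $\ell$. The best decision errs with probability $\exp\{-(\frac12+o(1))k^2\log k\}$. The exponent $\Psi_n$ results from maximizing the product of these three factors over $k$.
\end{remark}

\subsection{Classification Risk}

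State 1 can be recognized by matching with the initial visit. The other states must be named from their covariance structures. For $r\neq1$, let
\[
\chi(r)=\tfrac12(x-1-\log x),\qquad x=\frac{\log r}{r-1},
\]
which is the Chernoff information between $\N(0,1)$ and $\N(0,r)$.

\begin{theorem}\label{thm:named}
If $M=2$ and $\max_jA_{1j}\ne\max_jA_{2j}$, then $R_n^*\sim R_n$. If $M\ge3$, then for all parameter values $R_n^*\ge\exp\{-O((\log n)^{2/3})\}$, so that $R_n^*/R_n\to\infty$.

Suppose further that $M\ge3$ and $A_{m0}<A_{m1}$ for all $m\ge2$. With $m\neq h$ ranging over $\{2,\dots,M\}$, the following cases are exhaustive.
\begin{enumerate}
\item[(a)] If the $A_{m1}$ are distinct and $\rho=\min|\log(A_{m1}/A_{h1})|$, then
\[
-\log R_n^*\sim\tfrac32(\rho/2)^{1/3}(\log n)^{2/3}.
\]
\item[(b)] If two of the $A_{m1}$ coincide but the pairs $(A_{m1},\upsilon_{m1})$ are distinct, then
\[
-\log R_n^*\sim2(\chi_0\log n)^{1/2},\qquad \chi_0=\min\{\chi(\upsilon_{h1}^2/\upsilon_{m1}^2):A_{m1}=A_{h1}\}.
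\]
\item[(c)] If two of these pairs coincide but the quadruples $(A_{m1},\upsilon_{m1},A_{m0},\upsilon_{m0})$ are distinct, then $-\log R_n^*\asymp(\log n)^{1/3}$.
\item[(d)] If two quadruples coincide, then $\liminf R_n^*>0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:named} contains the proof.

\begin{remark}
A $k$-jet separates two states with an error exponent of order $k^2$ if their individual lengthscales differ. The order falls to $k$ if these agree but the individual amplitudes differ, and to $\sqrt k$ if only the shared parts differ. The advantage of lengthscale over amplitude parallels the estimation rates of Qaqish, Banerjee and Li (2026).
\end{remark}

\section{Discussion}\label{sec:disc}

The theorems give a precise sense in which three states are harder than two. With two states, the expected error comes from locating switches near crossings. With more, it comes from assigning short visits whose endpoints are easy to find. Theorems~\ref{thm:two} and \ref{thm:three} hold even if all states have the same covariance function. Asymptotically, differences in covariance are therefore needed only for naming the states.

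The results concern a fixed interval and a correctly specified model. Theorems~\ref{thm:three} and \ref{thm:named} rely on the Markov chain allowing arbitrarily short visits, and their limits are approached on a logarithmic scale. For example, $e^{-\Psi_n}$ overtakes $n^{-2/3}$ only near $n=3\times10^{12}$, so these formulas are not numerical predictions for moderate $n$. The estimator in the proof of Theorem~\ref{thm:two} is not designed for computation, and we have no closed form for $\kappa$. The constant in Theorem~\ref{thm:named}(c) remains open, as does the sharp classification risk outside the hypotheses of that theorem.

\appendix

\section{Auxiliary Results}\label{app:aux}

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the model parameters and $\delta$. We write $\|X\|_2=(\E X^2)^{1/2}$. The affinity $\aff(P,Q)=\int dP\wedge dQ$ is one minus the total variation distance. It is the least sum of the two error probabilities of a test, and it cannot increase when more information is revealed. The total variation distance between $\N(\mu,\sigma^2I)$ and $\N(\tilde\mu,\sigma^2I)$ is at most $|\mu-\tilde\mu|/\sigma$.

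\paragraph{The chain.}
The switches form a subset of a Poisson process of constant rate. Hence $\PP(N>L)\le n^{-2}$, and each factorial moment density of the switches is bounded. It follows that, for $x,x'<1/2$,
\begin{equation}\label{eq:visits}
\begin{aligned}
\E\,\#\{\text{visits of length}\le x\}&\le Cx,\\
\E\,\#\{\text{pairs of distinct visits of lengths}\le x,\ \le x'\}&\le Cxx' .
\end{aligned}
\end{equation}

Consider two different state sequences that start at 1 and have the same number of switches, at most four. For each, the density of the vector $\vartheta$ of switching times is bounded below. Let $P^1_\vartheta,P^2_\vartheta$ be the laws of the data given the two paths. Suppose that, for all $\vartheta\in\Theta$, the loss between the two paths is at least $x$. Both losses satisfy the triangle inequality, so the corresponding Bayes risk is at least
\begin{equation}\label{eq:twopoint}
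c\,x\int_\Theta\aff(P^1_\vartheta,P^2_\vartheta)\,d\vartheta .
\end{equation}

\paragraph{The curves.}
The spectral measures of $\xi_m$ and $\eta_m$ are $a_{mj}\N(0,\omega_{mj})$. Their moments and Taylor's formula give, for $g=f_m$,
\begin{equation}\label{eq:taylor}
\|g^{(j)}(t)\|_2\le C^{j+1}\sqrt{j!},\qquad
\Big\|g(t+x)-\sum_{j<k}\frac{g^{(j)}(t)x^j}{j!}\Big\|_2\le\frac{C^{k+1}|x|^k}{\sqrt{k!}} .
\end{equation}
By Gaussian concentration, the curves and their first five derivatives are bounded by $L$ on $[0,1]$ with probability $1-O(1/n)$. Let $G_k(\omega)$ be the covariance matrix of the $k$-jet of a process with covariance $e^{-\omega(s-t)^2/2}$.

\begin{lemma}\label{lem:gram}
Fix $\omega,\omega'>0$. For all $k\ge1$:
\begin{enumerate}
\item[(i)] $\det G_k(\omega)=\prod_{j<k}\omega^jj!$, and $G_k(\omega)\succeq(Ck)^{-k}I$.
\item[(ii)] If $\omega'\le\omega$, then $G_k(\omega')\preceq(\omega/\omega')^{1/2}G_k(\omega)$.
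\item[(iii)] If $\omega'<\omega$, then $\tr\{G_k(\omega)^{-1}G_k(\omega')\}\le C\sqrt k$.
\item[(iv)] If $s,s'\in[0,1]$ and $|s-s'|\ge1/4$, the conditional covariance $S$ of $J_k\eta_m(s)$ given $J_k\eta_m(s')$ satisfies $\det S\ge C^{-k^2}(k!)^{-k}\prod_{j<k}j!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conjugation by the unitary matrix $\operatorname{diag}(\mathrm i^j)$ turns $G_k(\omega)$ into the moment matrix of $\N(0,\omega)$. The orthonormal polynomials of this measure are $\psi_j(x/\sqrt\omega)$, where $\psi_j=\mathrm{He}_j/\sqrt{j!}$. Their leading coefficients are $(\omega^jj!)^{-1/2}$, which gives the determinant. The trace of the inverse moment matrix is the sum of their squared coefficients, which is at most $(Ck)^k$. This proves (i). Comparing the two normal densities proves (ii).

The trace in (iii) equals $\int\sum_{j<k}\psi_j^2\,d\N(0,\omega'/\omega)$. Mehler's formula states that
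\[
\sum_{j\ge0}u^j\psi_j(x)^2=(1-u^2)^{-1/2}e^{ux^2/(1+u)},\qquad 0\le u<1 .
\]
Taking $u=1-1/k$ gives $\sum_{j<k}\psi_j(x)^2\le e\sqrt k\,e^{x^2/2}$, which is integrable because $\omega'/\omega<1$.

For (iv), write $a=a_{m1}$ and $\omega=\omega_{m1}$. Then
\[
\eta_m(x)=\sqrt a\,e^{-\omega x^2/2}\sum_{p\ge0}\zeta_p(\sqrt\omega\,x)^p/\sqrt{p!}
\]
with independent standard normal $\zeta_p$. For $j<k$, let $\phi(x)=e^{-\omega x^2/2}(x-s')^k(x-s)^j$. Expanding the polynomial yields a linear combination $X$ of the $\zeta_p$ with $\E X\eta_m(x)=\phi(x)$ and $\Var X\le C^k(k+j)!\le(4C)^kk!\,j!$. This $X$ is uncorrelated with $J_k\eta_m(s')$ and $J_j\eta_m(s)$. By the Cauchy--Schwarz inequality, the variance of $\eta_m^{(j)}(s)$ given these two jets is at least $\phi^{(j)}(s)^2/\Var X\ge C^{-k}j!/k!$. The product of these variances over $j<k$ is $\det S$.
\end{proof}

\begin{lemma}\label{lem:aff}
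If $X\sim\N(0,\Sigma)$ in $\mathbb R^k$ and $S,\tilde S$ are positive definite, then
\[
\E\,\aff\big(\N(X,S),\N(0,\tilde S)\big)\ge\left\{\frac{\min(\det S,\det\tilde S)}{\det(S+\tilde S+\Sigma)}\right\}^{1/2}.
\]
\end{lemma}

\begin{proof}
The two densities satisfy $p\wedge q\ge pq/\max(\sup p,\sup q)$, and $\E\int pq=(2\pi)^{-k/2}\det(S+\tilde S+\Sigma)^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:orient}
Let $M=2$, possibly with extra information revealed. Suppose that some estimator $\check z$ has $\Delta(\check z,z)\le e_n$ with probability $1-O(1/n)$, where $e_n\to0$. Then the risks in that experiment satisfy $R_n^*\le(1+o(1))R_n+O(1/n)$.
\end{lemma}

\begin{proof}
Given any $\hat z$, swap its labels if necessary so that $\Delta(\hat z,\check z)\le1/2$. On the stated event, $x=\Delta(\hat z,z)$ is at most $1/2+e_n$. Hence $\min(x,1-x)\ge x(1-2e_n)/(1+2e_n)$.
\end{proof}

\section{Proof of the Two-State Risk Formula}\label{app:two}

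Put
\[
\lambda=1/\lceil n^{1/10}\rceil,\qquad\gamma=n^{1/100},\qquad w=\gamma^2n^{-1/3}.
\]
Call a quantity \emph{negligible} if it is $o(n^{-2/3})$. The quantities $\gamma/(nw)$, $\gamma/(n\lambda^3)$ and $L\lambda w^2$ are negligible. A \emph{block} is one of the intervals $[j\lambda,(j+1)\lambda]$, and $\|g\|_I^2=\sum_{t_i\in I}g(t_i)^2$. For a design point $t$, set
\[
W=[t-2w,t+2w],\qquad U=[t-\lambda,t+\lambda]\cap[0,1].
\]
Let $I\ni t$ be an interval of length at most $2\lambda$. The event that $I$ contains exactly one switch, from $m$ to $h$ at time $\tau$, has density
\begin{equation}\label{eq:dens}
\PP(z(t)=m)\,q_{mh}+O(\lambda)
\end{equation}
in $\tau$. Write $\nu(t)$ for the sum of the main terms over the two directions, so that $\int_0^1\nu=\E N$. We must show that $n^{2/3}R_n\to c_*\E N$, where
\[
c_*=\kappa\,\Gamma(1/3)\,\pi^{-1}v_0^{-1/2}v_1^{-1/6}(\sigma^2/2)^{2/3}.
\]

\subsection{The Local Problem}

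Suppose $W\subset(0,1)$. Let $p_\tau$ be the density of the vector with coordinates
\[
\{a+b(t_i-t)\}\,\mathbb I(t_i\ge\tau)+\epsilon_i,\qquad t_i\in W .
\]
The minimum of $\int_W\PP_\tau(\text{error})\,d\tau$ over tests of whether $\tau\le t$ is
\[
\Phi_n(a,b)=\int\min\Big\{\int_{t-2w}^tp_\tau(y)\,d\tau,\ \int_t^{t+2w}p_\tau(y)\,d\tau\Big\}dy .
\]
It does not depend on $t$, and $\Phi_n(-a,-b)=\Phi_n(a,b)$. We find its limit through the likelihood ratio process, in the manner of Ibragimov and Has'minskii (1981).

\begin{lemma}\label{lem:local}
We have $0<\kappa<\infty$. If $(a_n,b_n)$ is centered Gaussian with covariance tending to $\operatorname{diag}(v_0,v_1)$, then $n^{2/3}\E\Phi_n(a_n,b_n)\to c_*$. The limit is unchanged if the expectation is restricted to $|a_n|\le w$.
\end{lemma}

\begin{proof}
Under $p_t$, the processes $\Lambda_\pm(v)=p_{t\pm v}/p_t$ are independent martingales. They can be written as $\exp\{B_\pm(S_\pm(v))-S_\pm(v)/2\}$, where $S_+(v)$ and $S_-(v)$ are the sums of $\sigma^{-2}\{a+b(t_i-t)\}^2$ over $[t,t+v)$ and $[t-v,t)$. Moreover,
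\[
\Phi_n(a,b)=\E\min_\pm\int_0^{2w}\Lambda_\pm(v)\,dv .
\]

For $v\ge2/n$ we have $S_\pm(v)\ge cn(a^2v+b^2v^3)$. Put
\[
u=\max\big\{2/n,\ \min\big((na^2)^{-1},(nb^2)^{-1/3}\big)\big\},
\]
so that $S_\pm(ju)\ge cj$ for integers $j\ge0$. Set $\Lambda_\pm=0$ beyond $2w$. Subadditivity of the square root and the conditional Jensen inequality give, for integers $T\ge0$,
\[
\E\Big(\int_{Tu}^{\infty}\Lambda_\pm\Big)^{1/2}\le\sqrt u\sum_{j\ge T}\E\Lambda_\pm(ju)^{1/2}\le C\sqrt u\,e^{-cT},
\]
since $\E\Lambda_\pm(v)^{1/2}=e^{-S_\pm(v)/8}$ for $v\le2w$. The minimum of two nonnegative numbers is subadditive in each argument and is at most their geometric mean. By independence, $\Phi_n\le Cu$, and truncating both integrals at $Tu$ changes $\Phi_n$ by at most $Cue^{-cT}$.

Now let $a=\alpha n^{-1/3}$, with $\alpha$ and $b\ne0$ fixed. Then $S_\pm(vn^{-1/3})\to\sigma^{-2}s_\pm(v)$, so the truncated integrals, multiplied by $n^{1/3}$, converge in mean. Letting $T\to\infty$ gives
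\[
n^{1/3}\Phi_n(\alpha n^{-1/3},b)\to\Phi(\alpha/\sigma,b/\sigma)\le C\min(\alpha^{-2},|b|^{-2/3}).
\]
Thus $\kappa$ is finite, and it is plainly positive.

The region where $u=2/n$ contributes $O(1/n)$ to $\E\Phi_n(a_n,b_n)$. Elsewhere, after the substitution $a=\alpha n^{-1/3}$, the integrand of $n^{2/3}\E\Phi_n(a_n,b_n)$ is dominated by the integrable function $C\min(\alpha^{-2},|b|^{-2/3})e^{-cb^2}$. Since $n^{1/3}w\to\infty$, both limits in the lemma equal
\[
(2\pi v_0)^{-1/2}\,\E\int\Phi(\alpha/\sigma,b/\sigma)\,d\alpha,\qquad b\sim\N(0,v_1).
\]
Rescaling $v$ shows that $\Phi(\alpha,b)=|b|^{-2/3}\Phi(\alpha|b|^{-1/3},1)$, so the inner integral is $\kappa\sigma^{4/3}|b|^{-1/3}$. Finally, $\E|b|^{-1/3}=(2v_1)^{-1/6}\Gamma(1/3)/\sqrt\pi$.
\end{proof}

\subsection{The Lower Bound}

Reveal $f_1$, $f_2$ and the values of $z$ at the block endpoints. Carrying these values forward gives an estimator with error at most $2L\lambda$ when $N\le L$. By Lemma~\ref{lem:orient}, it suffices to bound the classification risk of this experiment from below.

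Take a design point $t$ for which $W$ lies inside a block. This excludes only a fraction $O(w/\lambda)$ of the points. Keep only the paths with exactly one switch in that block, at a time $\tau\in W$, and condition on its direction and on the path outside the block. Only the data in $W$ then depend on $\tau$.

After subtraction of the left curve, these data follow the local problem, with $\pm D$ in place of a line. When $|D''|\le2L$, replacing $D$ by its tangent at $t$ costs at most $CL(nw^5)^{1/2}\le\lambda$ in total variation. Restrict also to $|D(t)|\le w$, which has probability $O(w)$. By \eqref{eq:dens}, the error probability at $t$ is at least
\[
\{\nu(t)-C\lambda\}\,\E\big[\Phi_n(D(t),D'(t));\ |D(t)|\le w\big]-C\lambda w^2-C/n .
\]
By stationarity, $(D(t),D'(t))$ has covariance $\operatorname{diag}(v_0,v_1)$. Lemma~\ref{lem:local} and averaging over $t$ give $\liminf n^{2/3}R_n\ge c_*\E N$, even with known curves.

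\subsection{Realizations That Fit the Same Data}

Let $\mu=(f_{z(t_i)}(t_i))_{i\le n}$. Let $\hat\mu$ be a least squares fit among piecewise polynomials with at most $L+1$ pieces and degree at most $L$. Then $|\hat\mu-\mu|\le C_0L$ with probability $1-O(1/n)$, for some constant $C_0$.

Indeed, by \eqref{eq:taylor}, with this probability $\mu$ is within distance 1 of a member $\mu_0$ of the class. Differences of members lie in a union of $e^{O(L^2)}$ subspaces of dimension $O(L^2)$. By the chi-square tail bound, the noise has projection of norm $O(L)$ on all of them, again with probability $1-O(1/n)$. The inequality $|y-\hat\mu|\le|y-\mu_0|$ then gives $|\hat\mu-\mu_0|=O(L)$.

Call a realization $(f,z)$ \emph{good} for the data $y$ if:
\begin{enumerate}
\item[(G1)] $N\le L$, and the curves and their first five derivatives are bounded by $L$ on $[0,1]$;
\item[(G2)] $|\hat\mu-\mu|\le C_0L$;
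\item[(G3)] $\|D\|_I^2>\gamma$ for every block $I$.
\end{enumerate}
These conditions are invariant under relabeling the two states. For an interval $I$ of length $x\in[w,2\lambda]$,
\begin{equation}\label{eq:small}
\PP(\|D\|_I^2\le\gamma)\le C\gamma/(nx^2).
\end{equation}
To see this, let $u_1,u_2$ be the averages of $D$ over the design points in the two halves of $I$. The event forces $|u_1|,|u_2|\le C\{\gamma/(nx)\}^{1/2}$. The Gaussian vector $(u_1,2(u_2-u_1)/x)$ has bounded density, because its covariance tends uniformly to $\operatorname{diag}(v_0,v_1)$. This proves \eqref{eq:small}. Summing it over the blocks shows that the true realization is good outside an event of negligible probability.

Now let $(f,z)$ and $(\tilde f,\tilde z)$ be good for the same data. Write $g\approx_I\tilde g$ if $\|g-\tilde g\|_I\le\sqrt\gamma/2$.

\begin{lemma}\label{lem:extend}
Let $I'\subset I\subset[0,1]$ be intervals with $|I|\le2\lambda$ and $|I'|\ge|I|/(10L)$. If $z=m$ and $\tilde z=h$ on $I'$, then $f_m\approx_I\tilde f_h$. If also $|I|\ge\lambda$, then $\sup_I|f_m-\tilde f_h|\le w$.
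\end{lemma}

\begin{proof}
Let $g=f_m-\tilde f_h$. If $n|I|\le L^2$, then (G1) gives $\|g\|_I\le CL^2$. Otherwise $I'$ contains at least $n|I|/(20L)\ge L/20$ design points. By (G1), $g$ is within $CLn^{-1/2}$ of a quartic $p$ on $I$. By (G2), $\|g\|_{I'}\le CL$, and hence $\|p\|_{I'}\le CL$. Equivalence of norms on quartics gives $\sup_{I'}|p|\le CL^{3/2}(n|I|)^{-1/2}$ and $\sup_I|p|\le CL^4\sup_{I'}|p|$. Therefore $\sup_I|g|\le CL^6(n|I|)^{-1/2}$, which gives both claims.
\end{proof}

Given up to three good paths, every interval has a subinterval of relative length at least $1/(3L+1)$ on which all of them are constant. We call it a \emph{common piece}.

For a block $I$, the set of pairs $(m,h)$ with $f_m\approx_I\tilde f_h$ is therefore nonempty. By (G3), two such pairs cannot agree in exactly one coordinate. Since there are only two states, either all of the pairs have $m=h$ or all have $m\ne h$. Adjacent blocks share a pair, by Lemma~\ref{lem:extend} applied to their union, so the same alternative holds on every block. In the first case we call the realizations \emph{aligned}. In the second, relabeling one of them aligns them. Alignment is transitive, as one sees from a common piece of three paths in one block.

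For a design point $t$, let $d$ be the smaller of $\lambda$ and the distance from $t$ to the nearest switch. Put $I_t=(t-d,t+d)\cap[0,1]$. Call the realization \emph{clear} at $t$ if $\|D\|_{I_t}^2>\gamma$.

\begin{lemma}\label{lem:clear}
Two aligned good realizations that are both clear at $t$ have the same state at $t$.
\end{lemma}

\begin{proof}
The interval $U$ contains a block, so a common piece in $U$ gives $f_m\approx_U\tilde f_m$ for some $m$. Suppose the states at $t$ differ. By symmetry, we may take $z(t)=m$ and $\tilde z(t)=h\ne m$. Choose a common piece in $\tilde I_t$.

If $z=m$ on it, then $\tilde f_m\approx f_m\approx\tilde f_h$ on $\tilde I_t$, so the second realization is not clear. If $z=h$ on it, then $f_h\approx\tilde f_h$ on $\tilde I_t$. In that case $z$ switches within $\tilde I_t$, so $I_t\subset\tilde I_t$. On $I_t$ we then have $f_m\approx\tilde f_h\approx f_h$, so the first realization is not clear.
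\end{proof}

\subsection{The Upper Bound}

For $j=1,2$, let $\mathcal B_j=\{d\le jw,\ |D(t)|\le4jLw\}$, so that $\PP(\mathcal B_j)\le CLw^2$. For $t\in[\lambda,1-\lambda]$, call a good realization \emph{regular} at $t$ unless one of the following occurs:
\begin{enumerate}
\item[(E1)] it is neither clear at $t$ nor in $\mathcal B_1$;
\item[(E2)] $d\le w$, and $\|D\|_I^2\le\gamma$ for $I=(t-2w,t-w)$ or $I=(t+w,t+2w)$;
\item[(E3)] it is in $\mathcal B_2$ and has at least two switches in $U$.
\end{enumerate}
Each has negligible probability, uniformly in $t$. We use the independence of $d$ and $D$, and the bound $\PP(d\le x)\le Cx$ for $x<\lambda$. By \eqref{eq:small}, the part of (E1) with $d>w$ has probability at most $C\gamma/(nw)+C\gamma/(n\lambda^2)$. On the other part, $|D(t)|>4Lw$, so (G1) gives $|D|\ge|D(t)|/2$ on $I_t$. As $I_t$ contains at least $nd$ design points, $d\le4\gamma/\{nD(t)^2\}$. This part has probability at most
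\[
C\gamma n^{-1}\E[D(t)^{-2};\ |D(t)|>w]\le C\gamma/(nw).
\]
Events (E2) and (E3) have probabilities at most $C\gamma/(nw)$ and $CL\lambda w^2$.

For $t\notin[\lambda,1-\lambda]$, let regular mean good and clear. The bound for (E1) still applies, so regularity fails with probability $O(Lw^2)$. These points form a fraction $O(\lambda)$ of the design, and their total contribution is negligible.

\begin{lemma}\label{lem:ambig}
Suppose that two aligned realizations are regular at $t$ and have different states at $t$. Then $t\in[\lambda,1-\lambda]$, both realizations lie in $\mathcal B_2$, and both have exactly one switch in $U$, in the same direction.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clear}, one of them, say $(f,z)$, is not clear. Hence $t\in[\lambda,1-\lambda]$, and $(f,z)$ lies in $\mathcal B_1$ and has a single switch in $U$, say from $m$ to $h$. Apply Lemma~\ref{lem:extend} with $I=U$ to common pieces in $(t-\lambda,t-w)$ and in $(t+w,t+\lambda)$. By alignment, $\tilde z=m$ on the first piece and $\tilde z=h$ on the second. We obtain $f_1\approx_U\tilde f_1$, $f_2\approx_U\tilde f_2$ and $|\tilde D(t)-D(t)|\le2w$.

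If $\tilde z$ had no switch in $W$, it would differ from $z$ throughout one of the intervals $I$ in (E2). Then $\|D\|_I^2\le\gamma$, contrary to regularity. So $(\tilde f,\tilde z)$ lies in $\mathcal B_2$. By regularity it has only one switch in $U$, which must go from $m$ to $h$.
\end{proof}

We now define the estimator. Draw one reference realization from the posterior. It is good with the same probability as the truth, and if it is not, we return any output. Relabel every good realization so that it is aligned with the reference. This choice does not depend on $t$, so it suffices to estimate the relabeled true path.

If posterior-almost all realizations regular at $t$ have the same state at $t$, return that state. Otherwise, by Lemma~\ref{lem:ambig}, they all lie in $\mathcal B_2$ and have a single switch $\tau$ in $U$, with a common direction. It remains to test whether $\tau\le t$. Fit quartics by least squares on $(t-\lambda,t-2w)$ and $(t+2w,t+\lambda)$, and let $\hat p_-$ and $\hat p_+$ be their tangent lines at $t$. Write $\hat p_+(s)-\hat p_-(s)=\hat a+\hat b(s-t)$. Apply the optimal test of the local problem with parameters $(\hat a,\hat b)$ to the values $y_i-\hat p_-(t_i)$, $t_i\in W$.

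Up to negligible terms, the risk is at most the average over $t$ of
\begin{equation}\label{eq:last}
\PP(\mathcal B_2,\ \text{exactly one switch in }U,\ \text{the test errs}).
\end{equation}
To bound this, fix a path with one switch in $U$, from $m$ to $h$ at $\tau\in W$. The lines $\hat p_\pm$ depend neither on $\tau$ nor on the noise in $W$. By \eqref{eq:taylor} and the least squares variance formula, their values and slopes at $t$ have root mean square errors $O((n\lambda)^{-1/2})$ and $O((n\lambda^3)^{-1/2})$. Thus $(\hat a,\hat b)$, whose law does not depend on $t$, satisfies the hypothesis of Lemma~\ref{lem:local}.

The errors are Gaussian and $w^2\le(n\lambda)^{-1/2}$, so with probability $1-O(1/n)$,
\[
\|\hat p_--f_m\|_W+\|\hat p_+-f_h\|_W\le L(w/\lambda)^{1/2}\le\lambda .
\]
On this event, given the curves and the noise outside $W$, the input to the test is within $C\lambda$ in total variation of the local problem with parameters $(\hat a,\hat b)$. Integrate over $\tau$ using \eqref{eq:dens}, and note that $\PP(|D(t)|\le8Lw)\le CLw$. Then \eqref{eq:last} is at most
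\[
\{\nu(t)+C\lambda\}\{c_*+o(1)\}\,n^{-2/3}+CL\lambda w^2+C/n .
\]
Averaging over $t$ proves Theorem~\ref{thm:two}. \qed

\section{Properties of the Matching Scheme}\label{app:scheme}

All bounds below are uniform in $k,k'\le K$. We repeatedly use $(CK)^{CK}=n^{o(1)}$.

\begin{lemma}\label{lem:cores}
The scheme finds the cores exactly with probability $1-O(n^{-1/8})$.
\end{lemma}

\begin{proof}
Outside an event of probability $O(n^{-1/8})$, the following hold. All $|f_m'|$ are at most $L$, and all batch means of the noise have modulus at most $Ln^{-1/4}$. The switches are more than $5n^{-1/2}$ from each other and from the cell endpoints. Finally, the signal jumps by more than $3n^{-1/8}$ at each switch, since each $f_m(t)-f_h(t)$ has bounded density and is independent of $z$.

Then every flag lies within $2n^{-1/2}$ of a switch. Conversely, consider the batch containing the first observation after a switch. The means of its two neighbors differ by more than $2n^{-1/8}$, so one of its boundaries is flagged. Hence a cell contains a flag exactly when it contains a switch.
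\end{proof}

We may therefore analyze the scheme as if the true cores were given. Conditionally on $z$ they are deterministic. Distinct cores lie in distinct visits, each at most $2n^{-1/4}$ longer than its core. The expected fraction of design points outside the usable cores is $O(\ell_{K_0})\le\exp(-cL^{3/4})$.

Write $H_m=a_{m0}G_k(\omega_{m0})+a_{m1}G_k(\omega_{m1})$ for the covariance of $J_kf_m$, and put $\ell_k^-=n^{-(1+\delta)/(2k)}$.

\begin{lemma}\label{lem:window}
Condition on $z$.
\begin{enumerate}
\item[(i)] Suppose $z=m$ on $[s,s+\ell_k]$. For $j<k$, the estimate of $f_m^{(j)}(s)$ in $\hat J_k(s)$ has root mean square error at most
\[
n^{-1/2+o(1)}\ell_k^{-j-1/2}\le n^{-\delta/2+o(1)} .
\]
The covariance of $\hat J_k(s)$ lies between $(1-n^{-\delta/3})H_m$ and $(1+n^{-\delta/3})H_m$.
\item[(ii)] On a visit of length at most $\ell_k^-$, replace the curve by its Taylor polynomial of degree $k-1$ at the left endpoint. The law of the data changes by at most $Cn^{-\delta/2}$ in total variation.
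\end{enumerate}
\end{lemma}

\begin{proof}
Rescale the window to $[0,1]$. The interpolation nodes are then at least $1/(4k)$ apart, so the Lagrange polynomials have coefficients at most $(8k)^{2k}$. Each of the $2kq$ observations therefore has weight at most $n^{o(1)}\ell_k^{-j}/q$ in the $j$th estimate, and the noise contributes at most $n^{o(1)}\ell_k^{-j}(n\ell_k)^{-1/2}$. The estimate is exact for polynomials of degree less than $2k$. By \eqref{eq:taylor}, the remaining error is at most $n^{o(1)}\ell_k^{2k-j}$, where $\ell_k^{2k}\le n^{-1/2}$. The covariance bound follows from the eigenvalue bound in Lemma~\ref{lem:gram}(i).

For (ii), the expected Euclidean norm of the change in the signal is at most $\sqrt n\,C^{k+1}(\ell_k^-)^k/\sqrt{k!}\le Cn^{-\delta/2}$, again by \eqref{eq:taylor}.
\end{proof}

\begin{lemma}\label{lem:match}
Condition on $z$. For distinct usable cores of orders $k\le k'$, the matching test wrongly decides whether their states agree with probability at most
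\[
\exp\{-(\tfrac12-o(1))\,kk'\log k'\}+2/n .
\]
\end{lemma}

\begin{proof}
Let $r_j$ be given by \eqref{eq:r} with the true jets, and put $u=|s-s'|\in[\ell_k,1]$. By the Leibniz rule, $r_j$ is the $j$th derivative at $s$ plus a linear combination of lower derivatives at $s$ and of the jet at $s'$. A derivative of order $p$ has coefficient at most $n^{o(1)}u^{p-j}$.

For $p\le j$, Lemma~\ref{lem:window}(i) and $\ell_{k'}\ge\ell_k$ bound its contribution to $\|\hat r_j-r_j\|_2$ by $n^{-1/2+o(1)}\ell_k^{-j-1/2}$. For $p>j$, we use $u\le1$. In all, $\|\hat r_j-r_j\|_2\le n^{-\delta/2+o(1)}$. These errors are Gaussian and $\theta_j\ge n^{-o(1)}$. Hence $|\hat r_j-r_j|\le\theta_j/2$ for all $j$, with probability at least $1-1/n$.

Suppose both cores lie on the same curve $g$. We may replace $P$ by $g$ in \eqref{eq:r}, and the integral form of the Taylor remainder gives
\[
r_j=(s-s')^{k'}\int_0^1\frac{(1-x)^{k'-1}x^j}{(k'-1)!}\,g^{(k'+j)}\big(s'+x(s-s')\big)\,dx .
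\]
By \eqref{eq:taylor},
\[
\|r_j\|_2\le C^{k'}j!/\sqrt{(k'+j)!}\le C^{k'}\sqrt{j!/k'!}=(C/\log k')^{k'}\theta_j .
\]
Since $k'\ge L^{1/4}$, the probability that some $|r_j|$ exceeds $\theta_j/2$ is less than $1/n$.

Suppose instead that the states differ, and let $m$ be the state at $s$. Given the shared parts and all individual parts except $\eta_m$, the vector $(r_j)$ is a constant plus a unit triangular transform of $J_k\eta_m(s)$. By Lemma~\ref{lem:gram}(i), its density is at most $\prod_{j<k}(2\pi a_{m1}\omega_{m1}^jj!)^{-1/2}$. Therefore
\[
\PP(|r_j|\le2\theta_j\text{ for all }j)\le\left\{\frac{(C\log k')^{k'}}{\sqrt{k'!}}\right\}^k=\exp\{-(\tfrac12-o(1))\,kk'\log k'\}.\qedhere
\]
\end{proof}

\section{Proof of the Clustering Exponent}\label{app:three}

Let $F(x)=3L/(2x)+\frac12x^2\log x$ for $x\ge1$. Its minimizer solves $x^3(\log x+\frac12)=3L/2$, and so is asymptotic to $x_n=\{9L/(2\log L)\}^{1/3}$. Consequently
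\begin{equation}\label{eq:F}
\min F\sim\frac{9L}{4x_n}=\Psi_n .
\end{equation}

\paragraph{Upper bound.}
Suppose $N\le L$. If no test errs, all usable cores are grouped correctly. Otherwise, let $V$ be the first core whose test against some earlier core errs. The earlier cores are grouped correctly, and the remaining usable cores hold at most a fraction $2(L+1)|V|$ of the design points.

A core of order $k<K$ has length less than $\ell_{k+1}$. For pairs with $k'=K$, the bound of Lemma~\ref{lem:match} is $O(1/n)$, because $K_0K\log K/L\to\infty$. By \eqref{eq:visits} and Lemmas~\ref{lem:cores} and \ref{lem:match}, the risk of the scheme is at most
\[
e^{-cL^{3/4}}+CL\sum_{K_0\le k\le k'<K}\ell_{k+1}^2\,\ell_{k'+1}\exp\{-(\tfrac12-o(1))\,kk'\log k'\}.
\]
Minus the logarithm of a summand is at least $1-\delta-o(1)$ times
\[
\frac Lk+\frac L{2k'}+\frac{kk'\log k'}2
=\frac L{\sqrt{kk'}}\Big(u+\frac1{2u}\Big)+\frac{kk'\log k'}2\ \ge\ F(\sqrt{kk'}),
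\]
where $u=\sqrt{k'/k}\ge1$. There are at most $L^2$ summands, so \eqref{eq:F} gives the stated bound for the scheme.

\paragraph{Lower bound.}
Let $k=\lceil x_n\rceil$ and $\ell=\ell_k^-$. Compare the state sequences $(1,2,1,2,1)$ and $(1,2,1,3,1)$. Let the two excursions from state 1 start at $s'\in[1/8,1/4]$ and $s\in[1/2,3/4]$, with lengths in $[\ell/2,\ell]$. This set of switching times has measure $c\ell^2$. Under any permutation of the labels, the two paths disagree on a whole excursion. The clustering loss between them is thus at least $\ell/3$.

By Lemma~\ref{lem:window}(ii), at a cost of $Cn^{-\delta/2}$ in affinity, we may suppose that the data depend on the curves only through $f_1$, $J_kf_2(s')$ and $J_kf_m(s)$. Here $m=2$ for the first path and $m=3$ for the second. Reveal the shared parts, $\eta_1$ and $J_k\eta_2(s')$, whose joint law is the same for both paths.

Given these, $J_kf_m(s)$ is Gaussian. For $m=2$ its covariance is the matrix $S$ of Lemma~\ref{lem:gram}(iv), and for $m=3$ it is $\tilde S=a_{31}G_k(\omega_{31})$. The difference of the two conditional means is centered Gaussian, with covariance $\Sigma$, say. Lemma~\ref{lem:gram}(ii) gives $S+\tilde S+\Sigma\preceq CG_k(\max_{m,j}\omega_{mj})$, whose determinant is at most $C^{k^2}\prod_{j<k}j!$.

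By Lemmas~\ref{lem:gram}(i), (iv) and \ref{lem:aff}, the affinity of the two laws of the data is at least $C^{-k^2}(k!)^{-k/2}-Cn^{-\delta/2}$. The first term is $n^{-o(1)}$, so it dominates. Now \eqref{eq:twopoint} gives
\[
R_n\ge c\,\ell^3\,C^{-k^2}(k!)^{-k/2}\ge\exp\{-(1+\delta+o(1))\Psi_n\}.
\]
Letting $\delta\to0$ in the two bounds proves Theorem~\ref{thm:three}. \qed

\section{Proof of the Classification Rates}\label{app:named}

\subsection{Separating Two States}

Let $\beta_k(m,h)$ be the affinity between the laws of $\hat J_k$ in states $m$ and $h$, where $K_0\le k\le K$. Use $p\wedge q\le p^{1-u}q^u$ and the covariance bound in Lemma~\ref{lem:window}(i). For $0<u<1$, they give
\begin{equation}\label{eq:chern}
\beta_k(m,h)\le2\,\frac{(\det H_m)^{u/2}(\det H_h)^{(1-u)/2}}{\det\{uH_m+(1-u)H_h\}^{1/2}} .
\end{equation}

\emph{Different lengthscales.} Put $\bar\omega_m=\max_j\omega_{mj}$, and suppose $\bar\omega_m<\bar\omega_h$. By Lemma~\ref{lem:gram}(ii), $cG_k(\bar\omega_m)\preceq H_m\preceq CG_k(\bar\omega_m)$, and likewise for $h$. Take $u=1-1/k$, and bound the denominator of \eqref{eq:chern} below by $\det(H_h/k)^{1/2}$. Lemma~\ref{lem:gram}(i) gives
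\begin{equation}\label{eq:ba}
\beta_k(m,h)\le\exp\{-\tfrac14k^2\log(\bar\omega_h/\bar\omega_m)+O(k\log k)\}.
\end{equation}

\emph{Different amplitudes.} Suppose $\omega_{m0},\omega_{h0}<\omega_{m1}=\omega_{h1}=\omega$ and $\upsilon_{m1}\neq\upsilon_{h1}$. Multiply the jets by $G_k(\omega)^{-1/2}$. By Lemma~\ref{lem:gram}(iii), $H_m$ becomes $a_{m1}I$ plus a nonnegative definite matrix of trace $O(\sqrt k)$, and likewise for $h$. Dropping these matrices changes each determinant in \eqref{eq:chern} by a factor $e^{O(\sqrt k)}$. Optimizing over $u$ gives
\begin{equation}\label{eq:bb}
\beta_k(m,h)\le\exp\{-k\,\chi(\upsilon_{h1}^2/\upsilon_{m1}^2)+O(\sqrt k)\}.
\end{equation}

\emph{Different covariance functions.} Suppose the covariances of $f_m$ and $f_h$ differ at a lag $x_0\ge0$. Move the base point to 0, and let $\hat P$ be the Taylor polynomial with jet $\hat J_k$. The curves are defined on the whole line. By \eqref{eq:taylor} and Lemma~\ref{lem:window}(i), for a small $c>0$ we have, in state $m$,
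\[
\|\hat P(x)-f_m(x)\|_2\le Ce^{-k}\qquad\text{for }|x|\le c\sqrt k,
\]
and likewise in state $h$. Let $p=\lfloor c\sqrt k/2\rfloor$. The mean of $p^{-1}\sum_{i=1}^p\hat P(i)\hat P(i+x_0)$ is the covariance at lag $x_0$ plus $o(1)$. The $2p$ values involved have a covariance matrix of bounded operator norm, since the covariances are summable. The statistic is thus a quadratic form $Z^T\Omega Z$ in a standard normal vector, with $\|\Omega\|_{\rm op}\le C/p$ and $\|\Omega\|_F^2\le C/p$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that
\[
\PP(|Z^T\Omega Z-\tr\Omega|>x)\le2\exp\{-c\min(x^2/\|\Omega\|_F^2,\ x/\|\Omega\|_{\rm op})\}.
\]
Thresholding midway between the two covariances gives
\begin{equation}\label{eq:bc}
\beta_k(m,h)\le Ce^{-c\sqrt k}.
\end{equation}

\subsection{The Upper Bounds}

Let $M=2$ and $\bar\omega_1\ne\bar\omega_2$. Cut $[0,1]$ into windows of length $\ell_K$ and a remainder, and classify each window by maximum likelihood from $\hat J_K$. By \eqref{eq:ba}, all windows without a switch are correct with probability $1-O(1/n)$. When also $N\le L$, the error fraction is $O(L\ell_K)=o(1)$. Lemma~\ref{lem:orient} and Theorem~\ref{thm:two} give $R_n^*\sim R_n$.

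Let $M\ge3$. With probability $1-O(\ell_{K_0})$, a usable core starts at 0. Give label 1 to this core and to every usable core that matches it. Classify each other usable core among $2,\dots,M$ by maximum likelihood from its estimated jet.

By \eqref{eq:visits} and Lemma~\ref{lem:match}, the probability of any matching error is at most
\[
\frac Cn+C\sum_{K_0\le k\le k'<K}\ell_{k+1}\ell_{k'+1}\,e^{-(1/2-o(1))kk'\log k'}\le e^{-c\Psi_n}.
\]
The last step uses $1/k+1/k'\ge2/\sqrt{kk'}$ and \eqref{eq:F}. In state $m$, maximum likelihood errs with probability at most $\sum_{h\ge2,\,h\ne m}\beta_k(m,h)$. Let $\beta_k$ be the largest $\beta_k(m,h)$ over distinct $m,h\ge2$. Then \eqref{eq:visits} gives
\begin{equation}\label{eq:up}
R_n^*\le e^{-c\Psi_n}+C\beta_K+C\sum_{K_0\le k<K}e^{-(1-\delta)L/(k+1)}\beta_k .
\end{equation}

Minimization over $x>0$ yields
\begin{equation}\label{eq:mins}
\begin{aligned}
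\min_x\,(L/x+\rho x^2/4)&=\tfrac32(\rho/2)^{1/3}L^{2/3},\\
\min_x\,(L/x+\chi_0x)&=2(\chi_0L)^{1/2},\\
\min_x\,(L/x+c\sqrt x)&\asymp L^{1/3}.
\end{aligned}
\end{equation}
The minimizers have orders $L^{1/3}$, $L^{1/2}$ and $L^{2/3}$, all of which are $o(K)$. Insert \eqref{eq:ba}--\eqref{eq:bc} into \eqref{eq:up}. In each case the first two terms are of smaller order than the resulting bound on the sum. Letting $\delta\to0$ proves the upper bounds on $R_n^*$ in (a)--(c).

\subsection{The Lower Bounds}

Fix distinct $m,h\ge2$ and $K_0\le k\le K$. Compare the state sequences $(1,m,1)$ and $(1,h,1)$, with an excursion that starts at $s\in[1/4,1/2]$ and has length in $[\ell_k^-/2,\ell_k^-]$. Apply Lemma~\ref{lem:window}(ii), and reveal $\eta_1$ and the shared parts. By \eqref{eq:twopoint},
\begin{equation}\label{eq:low}
R_n^*\ge c\,e^{-(1+\delta)L/k}\,(\alpha_k-Cn^{-\delta/2}),
\end{equation}
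where $X=J_k(\xi_m-\xi_h)(s)$ and
\[
\alpha_k=\E\,\aff\big(\N(X,a_{m1}G_k(\omega_{m1})),\ \N(0,a_{h1}G_k(\omega_{h1}))\big).
\]

Lemmas~\ref{lem:gram}(i), (ii) and \ref{lem:aff} give, for all parameter values,
\[
\alpha_k\ge C^{-k}\left\{\frac{\min(\omega_{m1},\omega_{h1})}{\max(\bar\omega_m,\bar\omega_h)}\right\}^{k(k-1)/4}.
\]
Taking $k=\lceil L^{1/3}\rceil$ proves $R_n^*\ge\exp(-CL^{2/3})$, and Theorem~\ref{thm:three} then gives $R_n^*/R_n\to\infty$. In case (a), choose the pair attaining $\rho$. The same bound reads $\alpha_k\ge\exp\{-\rho k^2/4-O(k)\}$.

In cases (b) and (c), take a pair with $\omega_{m1}=\omega_{h1}=\omega$, and put $Y=G_k(\omega)^{-1/2}X$. Lemma~\ref{lem:gram}(iii) gives $\E|Y|^2\le C\sqrt k$. On the half-space $\{v:v^TY\ge0\}$, the density of $\N(Y,a_{m1}I)$ is at least $e^{-|Y|^2/(2a_{m1})}$ times that of $\N(0,a_{m1}I)$. By symmetry and Jensen's inequality,
\[
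\alpha_k\ge\tfrac12e^{-C\sqrt k}\,\aff\big(\N(0,a_{m1}I_k),\N(0,a_{h1}I_k)\big).
\]
In case (b), choose the pair attaining $\chi_0$. The theorem of Chernoff (1952) states that $-k^{-1}\log\aff(P^{\otimes k},Q^{\otimes k})$ tends to the Chernoff information between $P$ and $Q$. Hence $\alpha_k\ge e^{-(\chi_0+o(1))k}$. In case (c), choose a pair whose individual parts have equal parameters. The last affinity is then 1, so $\alpha_k\ge\frac12e^{-C\sqrt k}$.

In each case, take $k$ nearest to the relevant minimizer in \eqref{eq:mins}. Then $\alpha_k\ge n^{-o(1)}$, so the subtracted term in \eqref{eq:low} is of smaller order. Letting $\delta\to0$ proves the lower bounds in (a)--(c).

In case (d), take two states with equal quadruples. The two paths above then give identical laws of the data, whatever the length of the excursion. With lengths in $[1/8,1/4]$, \eqref{eq:twopoint} gives $R_n^*\ge c$. This completes the proof of Theorem~\ref{thm:named}. \qed

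\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics} 23, 493--507.

de Souza, C.P.E., Heckman, N.E. (2014). Switching nonparametric regression models. \emph{Journal of Nonparametric Statistics} 26, 617--637.

Demanet, L., Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics} 19, 297--331.

Gassiat, E., Kaddouri, I., Naulet, Z. (2023). Clustering risk in non-parametric hidden Markov and i.i.d.\ models. arXiv:2309.12238.

Hidalgo, J., Lee, J., Seo, M.H. (2019). Robust inference for threshold regression models. \emph{Journal of Econometrics} 210, 291--309.

Ibragimov, I.A., Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

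Kaddouri, I., Ndaoud, M. (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

Karvonen, T., Oates, C.J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Khasminskii, R., Zeitouni, O. (1996). Asymptotic filtering for finite state Markov chains. \emph{Stochastic Processes and their Applications} 63, 1--10.

Qaqish, A., Banerjee, S., Li, D. (2026). Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080.

Rudelson, M., Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18, no.~82.

Verzelen, N., Fromont, M., Lerasle, M., Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Annals of Statistics} 51, 1586--1610.

Xu, W., Stein, M.L. (2017). Maximum likelihood estimation for a smooth Gaussian random field model. \emph{SIAM/ASA Journal on Uncertainty Quantification} 5, 138--175.

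Yu, Y., Wang, B., Shi, J.Q. (2025). Analyzing functional data with a mixture of covariance structures using a curve-based sampling scheme. arXiv:2504.01313.

\endgroup
\end{document}
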